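# On the Mean Running Time of the EM Algorithm: An Average-Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

On a random sample, the convergence rate of the EM algorithm is a random variable, and so is the number $T_\varepsilon$ of iterations before the step length falls below $\varepsilon$. We study the mean of $T_\varepsilon$ at a fixed sample size. High-probability theorems do not control it, because the samples they discard can require a power of $1/\varepsilon$ iterations. For the symmetric Gaussian mixture and the mixture of linear regressions, we show that $T_\varepsilon=O(\log(1/\varepsilon))$ on almost every sample, and yet
$$\mathbb E\,T_\varepsilon\sim\tfrac12 f(1)\log^2(1/\varepsilon)$$
from a random start, at every signal-to-noise ratio. Here $f$ is the density of the top eigenvalue of the Jacobian of the EM map at the origin. For regression with missing covariates and enough complete cases, the mean is $O(\log(1/\varepsilon))$. For a mixture of $K$ Gaussians with unknown means, fitted to bounded data with a bounded density, the mean from the worst initial point is $O(\log^K(1/\varepsilon))$. For fixed $K$ and dimension, it is also polynomial in $\log(1/\varepsilon)$ and the sample size jointly.

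## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin [7] is the standard method for maximum likelihood estimation with latent variables. Its limit points are stationary points of the likelihood [21]. Near a nondegenerate maximum it converges geometrically, at the spectral radius of the Jacobian of the EM map [7, 18].

Balakrishnan, Wainwright and Yu [2] gave finite-sample guarantees in terms of the population rate. Wu, Yang, Zhao and Zhu [20] then treated the rate as a random variable. They constructed an empirical rate $\overline K_n$ and studied its concentration in three canonical models. Their viewpoint suggests a further question: *if the rate is random, how long does the algorithm run on average?*

### 1.1 Problem Setup

Let $L_n$ be the average log-likelihood of a random sample of size $n$, with parameter $\theta\in\mathbb R^p$, and let $M_n$ be the EM map. Put $\Theta^0=\theta^0$, $\Theta^{t+1}=M_n(\Theta^t)$ and $\Delta^t=\Theta^{t+1}-\Theta^t$. The *halting time* and the *worst halting time* are
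$$T_\varepsilon(\theta^0)=\min\{t\ge0:\|\Delta^t\|\le\varepsilon\},\qquad \overline T_\varepsilon=\sup_{\theta^0}T_\varepsilon(\theta^0).$$
The initial point in $\overline T_\varepsilon$ may therefore depend on the data. We write $\ell=\log(1/\varepsilon)$ and assume $\ell\ge1$.

A sequence that converges at rate $\rho<1$ halts after about $\ell/\log(1/\rho)$ steps. The mean halting time therefore depends on how often the rate is very close to one. A concentration bound does not supply this information, since its failure probability does not shrink with $\varepsilon$.

### 1.2 Main Results and Contributions

***Mean Halting Time Theorem.*** Theorem 3.1 bounds $\mathbb E\overline T_\varepsilon$ through the probability that the score is small at a single, fixed parameter. It needs neither concavity of $L_n$ nor a basin of attraction. It gives $\mathbb E\overline T_\varepsilon=O(\ell)$ for regression with missing covariates (Corollary 4.3) and for analytic models with nonsingular Fisher information (Corollary 4.4).

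***Log-Squared Theorem.*** In the two symmetric mixture models, the origin is a fixed point for every sample. Let $\lambda$ be the top eigenvalue of the Jacobian of $M_n$ there, and let $f$ be the density of $\lambda$. For any independent initial point with a density, Theorem 3.2 gives
$$\lim_{\varepsilon\to0}\frac{\mathbb E\,T_\varepsilon(\Theta^0)}{\log^2(1/\varepsilon)}=\frac{f(1)}2>0 .$$
The limit does not depend on the law of the initial point. For the Gaussian mixture it holds for every $n\ge p$ and every true parameter.

***Polylogarithmic Halting Theorem.*** For $K$ Gaussian components, any group of means can merge. Theorem 4.1 shows that $\mathbb E\overline T_\varepsilon$ is nevertheless $O(\ell^K)$, with no separation assumption and no assumption that the model is correct. It also gives a lower bound of order $\ell^2$. The order is exactly $\ell^2$ for $K=2$, and for every $K$ on the line with equal weights.

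These results have two consequences for the symmetric mixtures.

1. When $\lambda<1$, the sequence converges to the origin, so the spectral radius $\rho_n$ at its limit equals $\lambda$. Hence $\Pr\{\rho_n>1-x\}\ge(f(1)+o(1))x$ as $x\to0$, and $\mathbb E(1-\rho_n)^{-1}=\infty$.

   *A singular point of the model sets the order of the mean running time, even if the true parameter is far from it.*

2. For the Gaussian mixture with $p=1$ and signal-to-noise ratio $\eta$, the variable $n\lambda$ is noncentral $\chi^2_n(n\eta^2)$. Thus $f(1)\sim\sqrt{n/4\pi}$ at $\eta=0$, while $f(1)$ is exponentially small in $n$ at fixed $\eta>0$.

   *The sample size changes only the coefficient of $\ell^2$. The effect is large for weak signals and is a rare-sample effect for strong ones.*

### 1.3 Related Works

We know of no earlier polylogarithmic bound on the mean halting time in these models. The closest work falls into three groups.

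1. *Convergence guarantees.* The bounds in [2, 20] are local and hold with high probability. For the symmetric Gaussian mixture, Wu and Zhou [22] prove that randomly initialized EM reaches the MLE with high probability when $\|\theta^*\|\gtrsim(p\log^3n/n)^{1/4}$. The papers [9, 13, 22] count iterations to statistical precision at weak signal. For arbitrary data and initial points, Kunstner, Kumar and Schmidt [12] prove stationarity bounds that are polynomial in $1/\varepsilon$. Polynomial dependence is unavoidable on the worst sample (Lemma 3.1), and we show that averaging removes it.

2. *Slow convergence.* The bifurcation at which coincident means split is known from deterministic annealing [17]. Slow EM dynamics near singularities are studied in [9, 16, 22]. We compute the total contribution of this bifurcation to the mean, and show in the symmetric models that every other degeneracy contributes less.

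3. *Techniques.* Averaging over nearly ill-posed inputs is classical in numerical analysis [6], and the $k$-means method has polynomial smoothed complexity [1]. Bounding a step count by an integral resembles continuous amortization [4]. For $K$ components we measure near-critical values, in the spirit of Yomdin [23]. The use of Kergin interpolation for colliding critical points is taken from Gass and Stecconi [10], who used it to count critical points of Gaussian fields.

Section 2 recalls the EM algorithm, Section 3 develops the theory, and Section 4 applies it. Section 5 lists what remains open. Model-specific proofs are in the appendices.

**Notations and Conventions**

- $\|\cdot\|$ is the Euclidean or operator norm, and $B_r$ is the closed ball of radius $r$ about the origin.
- $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$, and $x_+=\max(x,0)$.
- $\operatorname{adj}H$ is the adjugate of $H$. It vanishes exactly when $\dim\ker H\ge2$.
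- Constants $c,C>0$ never depend on $\varepsilon$. Unless stated otherwise, they may depend on the model and on $n$.

## 2 Review of the EM Algorithm

Let $Q_n(\theta'|\theta)$ be the conditional expectation, under $\theta$ and given the sample, of the average complete-data log-likelihood at $\theta'$. The point $M_n(\theta)$ maximizes $Q_n(\cdot|\theta)$ over $\mathbb R^p$. We use two standard facts [7]:
$$L_n(\theta')-L_n(\theta)\ge Q_n(\theta'|\theta)-Q_n(\theta|\theta),\qquad \nabla L_n(\theta)=\nabla_1Q_n(\theta|\theta).\tag{2.1}$$
We assume that $L_n$ and $Q_n$ are smooth and that $M_n$ is continuous. The supremum in $\overline T_\varepsilon$ can then be taken over rational points, so it is measurable.

## 3 Theory for the Halting Time of the EM Algorithm

### 3.1 Upper Bounds on the Halting Time

#### 3.1.1 Definitions

**(A1)** There are random variables $1\le R\le\Lambda$ such that $M_n(\mathbb R^p)\subseteq B_R$ and, for $\theta,\theta'\in B_{3R}$,
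$$\Lambda^{-1}I\preceq-\nabla_1^2Q_n(\theta'|\theta)\preceq\Lambda I,\qquad\|\nabla^2L_n(\theta)\|\le\Lambda .$$

Put $\gamma_t=\|\nabla L_n(\Theta^t)\|$. For $t\ge1$, (A1) and (2.1) give
$$\Lambda^{-1}\|\Delta^t\|\le\gamma_t\le\Lambda\|\Delta^t\|,\qquad L_n(\Theta^{t+1})-L_n(\Theta^t)\ge\frac{\gamma_t^2}{2\Lambda}.\tag{3.1}$$
The first part uses $\nabla_1Q_n(\Theta^{t+1}|\Theta^t)=0$. The second compares $\Theta^{t+1}$ with the point $\Theta^t+\nabla L_n(\Theta^t)/\Lambda\in B_{3R}$.

Let $N_\varepsilon(r)$ be the supremum, over initial points, of the number of $t\ge1$ with $\|\Delta^t\|>\varepsilon$ and $\|\Theta^t\|\ge r$. Then $\overline T_\varepsilon\le1+N_\varepsilon(0)$. Define
$$I_\varepsilon(r)=\int_{r\le\|\theta\|\le2R}\frac{d\theta}{(1+\|\theta\|)^{p+1}\max(\|\nabla L_n(\theta)\|,\varepsilon)^p}.$$

#### 3.1.2 The Packing Inequality

The following bound is deterministic, and its right side does not involve the trajectory.

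**Proposition 3.1.** *Under (A1), $N_\varepsilon(0)\le C_p\Lambda^{3p+1}I_\varepsilon(0)$. If $\nabla L_n(0)=0$, then also $N_\varepsilon(2r)\le C_p\Lambda^{3p+1}I_\varepsilon(r)$ for all $r>0$.*

*Proof.* For each $t\ge1$ with $\|\Delta^t\|>\varepsilon$, let $U_t$ be the ball of radius $\gamma_t/(8\Lambda)$ about $\Theta^t$. By (3.1), $U_t\subseteq B_{2R}$. On $U_t$ we have
$$\tfrac78\gamma_t\le\|\nabla L_n\|\le\tfrac98\gamma_t,\qquad|L_n-L_n(\Theta^t)|\le\frac{9\gamma_t^2}{64\Lambda}.$$
If $U_s$ met $U_t$ with $s<t$, then $\gamma_t\le\frac97\gamma_s$, and
$$L_n(\Theta^t)-L_n(\Theta^s)\le\frac9{64\Lambda}\Big(1+\frac{81}{49}\Big)\gamma_s^2<\frac{\gamma_s^2}{2\Lambda}.$$
This contradicts (3.1), so the balls are disjoint.

On $U_t$ we also have $\max(\|\nabla L_n\|,\varepsilon)\le2\Lambda\gamma_t$ and $1+\|\theta\|\le3\Lambda$. Each ball therefore contributes at least $c_p\Lambda^{-3p-1}$ to the integral. If $\nabla L_n(0)=0$, then $\gamma_t\le\Lambda\|\Theta^t\|$, so $U_t$ has radius at most $\|\Theta^t\|/8$. This gives the second claim. ∎

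#### 3.1.3 The Mean Halting Time Theorem

**Theorem 3.1 (Mean Halting Time Theorem).** *Assume (A1). Let $W\ge0$ be a random variable and let $\alpha>0$.*

*(a) If $\mathbb E[W\Lambda^{3p+1};\|\nabla L_n(\theta)\|\le s]\le\alpha\min(s,1)^p$ for all $\theta$ and $s>0$, then $\mathbb E[W\overline T_\varepsilon]\le C_p\alpha\ell$.*

*(b) If $\nabla L_n(0)=0$ and $\mathbb E[W\Lambda^{3p+1};\|\nabla L_n(\theta)\|\le s\|\theta\|]\le\alpha\min(s,1)^p$ for all $\theta\neq0$ and $s>0$, then*
$$\mathbb E[W\overline T_\varepsilon]\le C_p\alpha\ell^2,\qquad\mathbb E[W\Lambda^{3p+1}I_\varepsilon(r)]\le C_{p,r}\alpha\ell\quad(r>0).$$

*Proof.* Letting $s\to\infty$ gives $\mathbb EW\le\alpha$. Put $b=1$ in case (a) and $b=\|\theta\|$ in case (b). Since $\max(x,\varepsilon)^{-p}=p\int_\varepsilon^\infty1\{x\le u\}u^{-p-1}du$,
$$\mathbb E\frac{W\Lambda^{3p+1}}{\max(\|\nabla L_n(\theta)\|,\varepsilon)^p}\le\alpha\,\frac{1+p(\log(b/\varepsilon))_+}{\max(b,\varepsilon)^p}.$$
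Integrate against $(1+\|\theta\|)^{-p-1}d\theta$ and apply Proposition 3.1. In case (b), the second factor $\ell$ comes from $\int_{\varepsilon\le\|\theta\|\le1}\|\theta\|^{-p}d\theta$, and it is absent on $\|\theta\|\ge r$. ∎

### 3.2 The Exact Mean in Sign-Symmetric Models

#### 3.2.1 Basic Definitions and Assumptions

Call a model *sign-symmetric* if $-\nabla_1^2Q_n=A$ and, up to an additive constant in $L_n$,
$$L_n(\theta)=\frac1n\sum_{k}\log\cosh\langle a_k,\theta\rangle-\frac12\langle\theta,A\theta\rangle,\qquad M_n(\theta)=A^{-1}\frac1n\sum_k\tanh\langle a_k,\theta\rangle\,a_k .$$
Here $D=(a_1,\dots,a_n,A)$ is random, with $a_k\in\mathbb R^p$ and $A\succ0$. Let $\mathcal D$ be the space of all such $D$. Put
$$S=A^{-1}\frac1n\sum_ka_ka_k^\top,\qquad\lambda=\lambda_{\max}(S),\qquad\delta=\lambda-1,\qquad H=\nabla^2L_n(0)=A(S-I).$$

**Assumptions.** The bounds below are required for all $\theta\ne0$ and $s,\kappa>0$.

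**(A2)** $\mathbb E[\Lambda^{3p+2};\|\nabla L_n(\theta)\|\le s\|\theta\|]\le C\min(s,1)^p$.

**(A3)** $\Pr\{\|\nabla L_n(\theta)\|\le s\|\theta\|,\ \|\operatorname{adj}H\|\le\kappa\}\le\omega(\kappa)\min(s,1)^p$, where $\omega(\kappa)\to0$ as $\kappa\to0$.

**(A4)** The eigenvalue $\lambda$ is almost surely positive and simple. The rescaled data $(\lambda^{-1/2}a_1,\dots,\lambda^{-1/2}a_n,A)$ are measurable for some $\sigma$-field $\mathcal F$ of the sample. Given $\mathcal F$, $\lambda$ has a continuous density $f_{\mathcal F}$ on $(0,\infty)$, and $f=\mathbb Ef_{\mathcal F}$ is continuous there.

#### 3.2.2 The Step Lengths

For $|\delta|\le\frac12$ and $t\ge0$, define the increasing function
$$h_\delta(t)=\tfrac32\log\min(1+t,1/|\delta|)+c_\delta t,\qquad c_\delta=\begin{cases}|\delta|,&\delta\le0,\\2\delta,&\delta>0.\end{cases}$$

**Lemma 3.1.** *Fix $D_0\in\mathcal D$. For Lebesgue almost every $\theta^0$, the following hold.*

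*(a) If $\lambda(D_0)\ne1$, there are $C,r>0$ such that $T_\varepsilon\le C\ell+N_\varepsilon(r)$ for all data and initial points in a neighborhood of $(D_0,\theta^0)$.*

*(b) If $\lambda(D_0)=1$ is simple, then for each $\kappa>0$ there are a constant $C$ and a neighborhood of $(D_0,\theta^0)$ on which*
$$\big|\log(1/\|\Delta^t\|)-h_\delta(t)\big|\le\kappa h_\delta(t)+C\qquad\text{for all }t\ge0.$$

*Proof.* The substitution $\theta\mapsto A^{1/2}\theta$ changes lengths by locally bounded factors, so we may assume $A=I$. The Jacobian of $M_n$ is then
$$J(\theta)=\frac1n\sum_k\operatorname{sech}^2\langle a_k,\theta\rangle\,a_ka_k^\top,\qquad 0\preceq J(\theta)\preceq S.$$

*Step 1: fixed points.* Orbits are bounded, and each step raises $L_n$ by at least $\frac12\|\Delta^t\|^2$. Hence every limit point is fixed. At a fixed point $\theta\ne0$, with $s_k=\langle a_k,\theta\rangle$, we have $\|\theta\|^2=\frac1n\sum s_k\tanh s_k$. This forces $\lambda>1$, and
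$$L_n(\theta)-L_n(0)=\frac1n\sum_k\Big(\log\cosh s_k-\frac12s_k\tanh s_k\Big)>0 .$$
Indeed, the summand is even, vanishes at zero, and has derivative $\frac12(\tanh s-s\operatorname{sech}^2s)>0$ for $s>0$.

*Step 2: a null set.* Fix $D_0$ and $0<\rho<\lambda$. We claim that the initial points with $\Theta^t\to0$ and $\|\Theta^t\|=O(\rho^t)$ form a null set. This is the usual stable-manifold argument (cf. [14]).

The map $M_n$ factors through the projection on the span of the $a_k$, so we may work in that span. There $J\succ0$, so preimages of null sets are null. On a small ball about the origin, $J$ is close to $S$. Consider two distinct orbits that stay in this ball and whose initial difference is a top eigenvector. The top-eigenspace component of their difference remains dominant, and each step multiplies its length by at least $(\lambda+\rho)/2$. The two orbits cannot both be $O(\rho^t)$.

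So each line parallel to a top eigenvector contains at most one point whose orbit stays in the ball and is $O(\rho^t)$. Fubini's theorem and a countable union of preimages prove the claim.

*Step 3: proof of (a).* If $\lambda(D_0)<1$, then $M_n$ is a uniform contraction for nearby data. If $\lambda(D_0)>1$, Step 2 with $\rho=1$ shows that almost every orbit has a nonzero limit point. By Step 1, $L_n(\Theta^{t_0})>L_n(0)+c$ for some $t_0\ge1$ and $c>0$. This persists in a neighborhood. By monotonicity of $L_n$, there is $r>0$ with $\|\Theta^t\|\ge r$ for all $t\ge t_0$ throughout that neighborhood. Thus $T_\varepsilon\le t_0+N_\varepsilon(r)$.

*Step 4: entry into an invariant region.* Now let $\lambda(D_0)=1$ be simple. For nearby data, let $v$ be a continuously chosen top unit eigenvector. The other eigenvalues are at most some $\lambda'<1$. Put $\beta=\frac1{3n}\sum\langle a_k,v\rangle^4\ge\lambda^2/3$, and write
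$$\Theta^t=x_tv+z_t,\qquad\Delta^t=-e_tv+\zeta_t,\qquad z_t,\zeta_t\perp v .$$
We use the expansions
$$M_n(\theta)=S\theta-\frac1{3n}\sum_k\langle a_k,\theta\rangle^3a_k+O(\|\theta\|^5),\qquad J(\theta)=S-\frac1n\sum_k\langle a_k,\theta\rangle^2a_ka_k^\top+O(\|\theta\|^4).$$
We also use $\Delta^{t+1}=\bar J_t\Delta^t$, where $\bar J_t$ is the average of $J$ on the segment $[\Theta^t,\Theta^{t+1}]$. Near the origin these give
$$\|z_{t+1}\|\le\lambda'\|z_t\|+C\|\Theta^t\|^3,\qquad\|\zeta_{t+1}\|\le\lambda'\|\zeta_t\|+C\|\Theta^t\|^2\|\Delta^t\|.\tag{3.2}$$

At $D_0$, every orbit tends to zero by Step 1. If $|x_t|\le\|z_t\|$ for all large $t$, then (3.2) gives geometric decay, which Step 2 excludes for almost every $\theta^0$. Otherwise, after a change of sign, $\|z_t\|<x_t$ at arbitrarily late times.

At such a time $x_{t+1}=x_t+O(x_t^3)$. By (3.2), the inequality $\|z_t\|<x_t$ then persists, and $\|z_t\|/x_t^2\to0$. Consequently $e_t\sim\beta x_t^3$ and $e_{t+1}/e_t\to1$. A second use of (3.2) gives $\|\zeta_t\|/e_t\to0$.

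Hence, for any small $\kappa$, there is a time $t=t_0$ at which
$$0<x_t<\kappa,\qquad\|z_t\|<x_t^2,\qquad\|\zeta_t\|<\kappa e_t.\tag{3.3}$$
No earlier step is zero. Choose a neighborhood of $(D_0,\theta^0)$ on which (3.3) holds at $t_0$ and $|\delta|\le\kappa$. Shrink it so that $x_{t_0}$ and the step lengths up to time $t_0$ are bounded above and away from zero.

Whenever (3.3) holds, the expansions give
$$\frac{x_{t+1}}{x_t}=1+\delta-\beta x_t^2(1+O(\kappa)),\qquad\frac{e_{t+1}}{e_t}=1+\delta-3\beta x_t^2(1+O(\kappa)),\tag{3.4}$$
with constants independent of $\kappa$. Moreover $x_{t+1}<x_t$ because $e_t>0$, and (3.2) gives
$$\|z_{t+1}\|\le(\lambda'+C\kappa)x_t^2,\qquad\|\zeta_{t+1}\|\le(\lambda'+C\kappa)\kappa e_t.$$
For small $\kappa$, (3.3) therefore holds for all $t\ge t_0$.

*Step 5: proof of (b).* Take logarithms in (3.4), sum over time, and eliminate $\sum\beta x_t^2$. This gives
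$$\log\frac1{e_t}=3\log\frac1{x_t}+2\delta t+O\Big(\kappa\log\frac1{x_t}+\kappa|\delta|t\Big)+O(1),\tag{3.5}$$
where the $O(1)$ term may depend on the neighborhood. Also, $u_t=x_t^{-2}$ satisfies
$$u_{t+1}=\big(1-2\delta(1+O(\kappa))\big)u_t+2\beta(1+O(\kappa)).$$
Comparison with two linear recursions with constant coefficients yields
$$\log u_t=\log\min(1+t,1/|\delta|)+2(-\delta)_+t\,(1+O(\kappa))+O(1).$$
Substitute this into (3.5). Since $3(-\delta)_++2\delta=c_\delta$ and $e_t\le\|\Delta^t\|\le2e_t$, we obtain (b) with $C\kappa$ in place of $\kappa$. Rescaling $\kappa$ finishes the proof. ∎

*Remark.* At $\delta=0$, part (b) gives $T_\varepsilon=\varepsilon^{-2/3+o(1)}$. No polylogarithmic bound can hold for every sample.

#### 3.2.3 The Log-Squared Theorem

**Theorem 3.2 (Log-Squared Theorem).** *Suppose a sign-symmetric model satisfies (A1)–(A4). Then $\overline T_\varepsilon=O(\ell)$ almost surely, and $\mathbb E\overline T_\varepsilon\le C\ell^2$. If $\Theta^0$ has a density and is independent of the sample, then*
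$$\lim_{\varepsilon\to0}\ell^{-2}\,\mathbb E\,T_\varepsilon(\Theta^0)=\tfrac12f(1).$$

*Proof.* Theorem 3.1(b) with $W=\Lambda$, together with Proposition 3.1, gives
$$\mathbb E[\Lambda\overline T_\varepsilon]\le C\ell^2,\qquad\mathbb EI_\varepsilon(r)+\mathbb EN_\varepsilon(r)\le C_r\ell\quad(r>0).\tag{3.6}$$

*The almost sure bound.* By Fatou's lemma, almost surely $\liminf\ell^{-1}I_\varepsilon(r)<\infty$ for all $r>0$. Near a degenerate critical point, Taylor's formula shows that $\{\|\nabla L_n\|\le\varepsilon\}$ has volume at least $c\varepsilon^{p-1/2}$. A nonzero degenerate critical point would thus give $I_\varepsilon(r)\ge c\varepsilon^{-1/2}$ for small $r$, so almost surely there is none.

Given $\mathcal F$, at most $p$ values of $\lambda$ make $H$ singular. Hence the origin is also almost surely nondegenerate. There are then finitely many critical points, and each contributes $O(\ell)$ to $I_\varepsilon(0)$. Proposition 3.1 gives $\overline T_\varepsilon=O(\ell)$.

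*The constant.* Consider separately the cases $1+t\ge1/|\delta|$ and $1+t<1/|\delta|$ in the equation $h_\delta(t)=m$. This gives
$$h_\delta^{-1}(m)=\frac{(m-\frac32\log(1/|\delta|))_+}{c_\delta}+O\big(\min(1/|\delta|,e^{2m/3})\big).$$
The error term has integral $O(m)$ in $\delta$, and $\int_0^1(m-\frac32\log(1/x))_+\,dx/x=m^2/3$. So, for a continuous function $g$ and any fixed $x_0\in(0,\frac12]$,
$$\int_{|\delta|\le x_0}h_\delta^{-1}(m)\,g(1+\delta)\,d\delta=\Big(\frac13+\frac16\Big)g(1)\,m^2+o(m^2).\tag{3.7}$$
In the neighborhood from Lemma 3.1(b), for $\kappa<\frac14$ and large $\ell$,
$$h_\delta^{-1}((1-2\kappa)\ell)\le T_\varepsilon\le1+h_\delta^{-1}((1+2\kappa)\ell).\tag{3.8}$$

*The lower bound.* Condition on $\mathcal F$ and $\Theta^0$, and let $D_0$ be the rescaled data of (A4). Almost surely, Lemma 3.1(b) applies at $(D_0,\Theta^0)$ for every $\kappa$. By (3.7) and (3.8),
$$\liminf_{\varepsilon\to0}\ell^{-2}\,\mathbb E[T_\varepsilon\mid\mathcal F,\Theta^0]\ge\tfrac12f_{\mathcal F}(1).$$
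Fatou's lemma gives $\liminf\ell^{-2}\mathbb ET_\varepsilon\ge\frac12f(1)$.

*The upper bound.* Fix $\kappa\in(0,\frac14)$ and consider the compact set
$$\mathcal K=\{D:\ c_1^{-1}I\preceq A\preceq c_1I,\ \|H\|\le c_1,\ \|\operatorname{adj}H\|\ge c_2\}.$$
If $D\notin\mathcal K$, then either $\Lambda>c_1$ or the event $\{\Lambda\le c_1,\ \|\operatorname{adj}H\|\le c_2\}$ occurs. Use (3.6) for the first case. For the second, use (A3) and Theorem 3.1(b), with $W$ the indicator of the event. We get
$$\mathbb E[\overline T_\varepsilon;D\notin\mathcal K]\le C\big(c_1^{-1}+c_1^{3p+1}\omega(c_2)\big)\ell^2\le\kappa\ell^2,$$
after choosing $c_1$ large and then $c_2$ small.

No point of $\mathcal K$ has $1$ as a multiple eigenvalue of $S$. So Lemma 3.1 applies at each $D_0\in\mathcal K$, for almost every initial point. Choose a compact set $F$ of such initial points with $\Pr\{\Theta^0\notin F\}\le\kappa$. By compactness, the conclusion of the lemma holds uniformly on $U\times F$ for some neighborhood $U$ of $D_0$.

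Partition $\mathcal K$ into finitely many Borel sets $U_i$, each inside such a neighborhood, with associated sets $F_i$. By independence, the events $\{D\in U_i,\ \Theta^0\notin F_i\}$ contribute at most $\kappa\,\mathbb E\overline T_\varepsilon\le C\kappa\ell^2$ in total. The sets $U_i\times F_i$ of type (a) contribute $O(\ell)$, by (3.6). Those of type (b) contribute at most $(\frac12f(1)+o(1))(1+2\kappa)^2\ell^2$ in total, by (3.7) and (3.8). Let $\varepsilon\to0$ and then $\kappa\to0$. ∎

## 4 Applications to Canonical Models

The first three models are those of [2, 20]. We set the known noise variance to one, since rescaling changes $\ell$ only by an additive constant. The true parameter $\theta^*\in\mathbb R^p$ is arbitrary.

### 4.1 Gaussian Mixture Model

Let $Y_k$ be i.i.d. from $\frac12\mathcal N(\theta^*,I)+\frac12\mathcal N(-\theta^*,I)$. This model is sign-symmetric, with $a_k=Y_k$ and $A=I$.

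**Lemma 4.1.** *For $n\ge p$, assumptions (A1)–(A4) hold and $f(1)>0$.*

*Proof.* See Appendix A. ∎

Theorem 3.2 now gives the following.

**Corollary 4.1.** *Let $n\ge p$, and let $f$ be the density of $\lambda_{\max}(\frac1n\sum Y_kY_k^\top)$. Then $\overline T_\varepsilon=O(\ell)$ almost surely and $\mathbb E\overline T_\varepsilon=\Theta(\ell^2)$. For every independent initial point with a density, $\mathbb ET_\varepsilon(\Theta^0)\sim\frac12f(1)\ell^2$.*

### 4.2 Mixture of Linear Regressions

Let $X_k\sim\mathcal N(0,I)$ and $Y_k=\pm\langle X_k,\theta^*\rangle+\mathcal N(0,1)$, with independent fair signs. This model is sign-symmetric, with $a_k=Y_kX_k$ and $A=\frac1n\sum X_kX_k^\top$.

**Lemma 4.2.** *For $n\ge9p+7$, assumptions (A1)–(A4) hold and $f(1)>0$.*

*Proof.* See Appendix A. ∎

**Corollary 4.2.** *For $n\ge9p+7$, the conclusions of Corollary 4.1 hold, with $f$ the density of the top eigenvalue of $(\sum X_kX_k^\top)^{-1}\sum Y_k^2X_kX_k^\top$.*

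### 4.3 Linear Regression with Missing Covariates

Let $X_k\sim\mathcal N(0,I)$ and $Y_k=\langle X_k,\theta^*\rangle+\mathcal N(0,1)$. Covariates are missing according to a pattern that is independent of the data.

**Lemma 4.3.** *Given any pattern with at least $8p+5$ complete cases, (A1) holds, and the hypothesis of Theorem 3.1(a) holds with $W=1$ and some $\alpha<\infty$.*

*Proof.* See Appendix A. ∎

**Corollary 4.3.** *Given any such pattern, $\mathbb E\overline T_\varepsilon=O(\ell)$.*

*Remark.* There is no restriction on the signal-to-noise ratio, the fraction of missing entries or the initial point.

### 4.4 Models Fitted to Bounded Data

In this subsection, $Y_1,\dots,Y_n\in\mathbb R^d$ are independent, with densities that are bounded by $\varphi_0$ and supported in $B_{R_0}$. They need not come from the fitted model. The constants $n_0$ and $C$ depend on the model, $R_0$ and $\varphi_0$, but not on $n$. Dependence on $n$ is shown by a subscript.

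**Corollary 4.4.** *Suppose that $\log p_\theta(y)$ is real-analytic on $\mathbb R^p\times\mathbb R^d$ and that (A1) holds with constants $R,\Lambda$. Suppose that the Fisher information $\operatorname{Cov}_\theta(\nabla_\theta\log p_\theta(Y))$ is positive definite on $B_{2R}$. Then $\mathbb E\overline T_\varepsilon\le Cn^p\ell$ for $n\ge n_0$.*

*Proof.* See Appendix B.2. ∎

Now let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and fit
$$p_\mu(y)=\sum_{j=1}^K\pi_j\phi(y-\mu_j),\qquad K\ge2,$$
with known weights $\pi_j>0$ and parameter $\mu=(\mu_1,\dots,\mu_K)$. The Fisher information is singular wherever two means coincide.

**Theorem 4.1 (Polylogarithmic Halting Theorem).** *For $n\ge n_0$, the following hold.*

*(a) $\mathbb E\overline T_\varepsilon\le C_n\ell^K$.*

*(b) $\mathbb E\overline T_\varepsilon\le Cn^q\ell^{C}$, where $q=\binom{K+d}d-1$.*

*(c) If $d=1$ and the weights are equal, then $\mathbb E\overline T_\varepsilon\le C_n\ell^2$.*

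*(d) If the densities are bounded below on $B_2$, then $\mathbb E\overline T_\varepsilon\ge c_n\ell^2$ for small $\varepsilon$.*

*Proof.* See Appendices B.3 and B.4. ∎

## 5 Discussion

In the symmetric mixtures, EM halts in $O(\ell)$ steps on almost every sample, but its mean halting time has order $\ell^2$. Samples with $|\lambda-1|$ of order $2^{-j}$ have probability of order $2^{-j}$, and they need of order $2^j\ell$ steps. The number of relevant scales $j$ is itself of order $\ell$. Two thirds of the leading term comes from samples on which the components merge, and one third from samples on which they barely separate.

The results concern halting. They do not say that the output is the global maximizer, and we have not controlled the constants as the dimension or $K$ grows. For $K\ge3$, outside the case in Theorem 4.1(c), a gap between $\ell^2$ and $\ell^K$ remains. We conjecture that $\ell^2$ is the correct order. Extending Theorem 4.1 to unbounded data, unknown weights or unknown covariances is also open.

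## A Proofs for the Three Canonical Models

### A.1 Preliminaries

Let $\mathbf Z$ be the vector of all entries of the $Y_k$ and, where present, the $X_k$. Its density $\varphi$ is continuous, positive and at most $Ce^{-c\|\mathbf Z\|^2}$. Let $\widetilde{\Pr}$ make all entries i.i.d. centered Gaussians with a large enough variance. Then, for every $m$ and every $G\ge0$,
$$\mathbb E[(1+\|\mathbf Z\|)^mG]\le C_m\widetilde{\mathbb E}G.\tag{A.1}$$

In the regression models, let $I_1$ index $7p+4$ complete cases, and put $b=\lambda_{\min}(\sum_{I_1}X_kX_k^\top)$. Under $\widetilde\Pr$, each diagonal entry of the inverse of this matrix is a multiple of a $1/\chi^2_{6p+5}$ variable. Since $1/b$ is at most the trace of the inverse,
$$\widetilde{\mathbb E}\,b^{-(3p+2)}<\infty.\tag{A.2}$$

For the two mixtures, fix $\theta=ru$ with $r>0$ and $\|u\|=1$. Decompose $Y_k$ (in the Gaussian mixture) or $X_k$ (in the mixture of regressions) as $\xi_ku+V_k$, with $V_k\perp u$. Then
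$$\frac nr\nabla L_n(\theta)=\Xi\,u+\sum_kg_kV_k ,$$
where the coefficients are as follows.

| Model | $g_k$ | $\Xi$ |
|---|---|---|
| Gaussian mixture | $\tanh(r\xi_k)/r$ | $\langle g,\xi\rangle-n$ |
| Mixture of regressions | $Y_k\tanh(rY_k\xi_k)/r-\xi_k$ | $\langle g,\xi\rangle$ |

Under $\widetilde\Pr$, the $V_k$ are Gaussian and independent of $(g,\Xi)$. Put $\mathcal E_s=\{\|\nabla L_n(\theta)\|\le sr\}$. All constants below are uniform in $\theta$.

### A.2 Assumptions (A1) and (A2) for the Gaussian Mixture

Assumption (A1) holds with $R=\Lambda=C(1+\|\mathbf Z\|)^2$. By (A.1), it suffices to show $\widetilde\Pr(\mathcal E_s)\le Cs^p$ for $s\le\frac12$.

If $|\Xi|\le ns$, then $\|g\|\ge n/(2\|\xi\|)$. Given such a $\xi$, the event $\|\sum g_kV_k\|\le ns$ has probability at most $C(s\|\xi\|)^{p-1}$.

Along each ray in $\xi$-space, $\log\langle g,\xi\rangle$ increases at least as fast as $\log\|\xi\|$. So $|\Xi|\le ns$ confines $\log\|\xi\|$ to an interval of length at most $3s$. Integration in polar coordinates gives $\widetilde\Pr(\mathcal E_s)\le Cs^p$.

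### A.3 Assumptions (A1) and (A2) for the Mixture of Regressions

Assumption (A1) holds with $R=\Lambda=C(1+\|\mathbf Z\|)^4(1+1/b)$. Choose index sets $I_2,I_3$ of sizes $2p$ and $3$, disjoint from $I_1$ and from each other. By (A.1) and (A.2), it suffices to show
$$\widetilde\Pr(\mathcal E_s\mid\text{observations outside }I_2\cup I_3)\le Cs^p.\tag{A.3}$$

First integrate over $V_k$, $k\in I_2$. The condition on the component orthogonal to $u$ gives a factor $C(s/\|g_{I_2}\|)^{p-1}$.

Next integrate over $(\xi_{I_3},Y_{I_3})\in\mathbb R^6$. Substitute $\xi_{I_3}=\rho e$ and $Y_{I_3}=y/\rho$, with $\|e\|=1$. Lebesgue measure becomes $\frac12\rho^{-2}d(\rho^2)\,de\,dy$. The contribution of $I_3$ to $\Xi$ is a function of $(e,y)$ minus $\rho^2$. So $|\Xi|\le ns$ confines $\rho^2$ to an interval of length $2ns$. Moreover
$$\rho^{-2}e^{-c(\rho^2+\|y\|^2/\rho^2)}\le C\|y\|^{-2}e^{-c\|y\|},$$
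which is integrable on $\mathbb R^3$. This step gives a factor $Cs$.

It remains to bound $\widetilde{\mathbb E}\|g_{I_2}\|^{1-p}$. Let $x\le1$. If $|\xi_k|\ge2\sqrt x$, the monotonicity argument of A.2 shows that $|g_k|\le x$ confines $\log|Y_k|$ to an interval of length at most $2\sqrt x$. Both $\xi_k$ and $\log|Y_k|$ have bounded densities, so $\widetilde\Pr\{|g_k|\le x\}\le C\sqrt x$. Hence $\widetilde\Pr\{\|g_{I_2}\|\le x\}\le Cx^p$, and the expectation is bounded. This proves (A.3).

### A.4 Assumptions (A3) and (A4) for Both Mixtures

If $p=1$, then $\operatorname{adj}H=1$ and (A3) is immediate. Let $p\ge2$. The compression of $nH$ to $u^\perp$ is $\sum\tau_kV_kV_k^\top$ plus a constant matrix. Here $\tau_k=1$ for the Gaussian mixture and $\tau_k=Y_k^2-1$ for the mixture of regressions. Let $I$ consist of all indices in the first case, and of $p+1$ indices from $I_1$ in the second.

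Let $V_I$ be the $|I|\times(p-1)$ matrix with rows $V_k$, $k\in I$. Project its columns on a hyperplane of $\mathbb R^I$ orthogonal to $g_I$, and call the result $\widetilde V$. Given all the remaining variables, $\widetilde V$ is an isotropic Gaussian matrix on that hyperplane, and $\nabla L_n(\theta)$ does not depend on it.

The number $u^\top(\operatorname{adj}H)u$ is the determinant of the compression of $H$. It is a polynomial in $\widetilde V$ of degree $2(p-1)$, with leading form $n^{1-p}\det(\widetilde V^\top\operatorname{diag}(\tau_I)\widetilde V)$. Almost surely, the quadratic form $\operatorname{diag}(\tau_I)$ has rank at least $p-1$ on every hyperplane, so this leading form is nonzero. By compactness of the set of hyperplanes, the Gaussian $L^2$ norm of the polynomial is at least some $c(\tau_I)>0$.

The Carbery–Wright inequality [5] states that a polynomial $F$ of degree at most $m$ in Gaussian variables satisfies $\Pr\{|F|\le\kappa\}\le Cm(\kappa/\|F\|_2)^{1/m}$. So the conditional probability of $\|\operatorname{adj}H\|\le\kappa$ is at most $\min(1,C(\tau_I)\kappa^{1/(2p)})$. Multiply by the bound of A.2, or by (A.3), and integrate over $\tau_I$. Dominated convergence gives (A3).

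For (A4), let $\mathbf Y\in\mathbb R^m$ collect the entries of the $Y_k$. Let $\mathcal F$ be generated by $e=\mathbf Y/\|\mathbf Y\|$ and the covariates $\mathbf X$, if any. Then $\lambda=\|\mathbf Y\|^2\lambda(e,\mathbf X)$. The rescaled data are therefore $\mathcal F$-measurable, and $f_{\mathcal F}$ is continuous and positive. In polar coordinates,
$$f(x)=\frac1{2x}\int\rho^m\varphi(\rho e,\mathbf X)\,de\,d\mathbf X,\qquad\rho=\sqrt{x/\lambda(e,\mathbf X)} .$$
The integrand is at most $Ce^{-c\|\mathbf X\|^2}$, so $f$ is continuous and positive.

Finally, for $n\ge p$ the discriminant of the characteristic polynomial of $S$ is a nonzero rational function of the data. So $\lambda$ is almost surely simple. This completes the proofs of Lemmas 4.1 and 4.2. ∎

### A.5 Proof of Lemma 4.3

Let $m_k$ and $\Sigma_k$ be the conditional expectations of $X_k$ and $X_kX_k^\top$ under $\theta$, given the observed entries. Then $-\nabla_1^2Q_n=\frac1n\Sigma$ with $\Sigma=\sum\Sigma_k$, and $\theta^+=M_n(\theta)$ solves $\Sigma\theta^+=\sum Y_km_k$. Since $\Sigma_k\succeq m_km_k^\top$,
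$$\langle\theta^+,\Sigma\theta^+\rangle\le\|\mathbf Y\|\langle\theta^+,\Sigma\theta^+\rangle^{1/2}.$$
Also $\Sigma\succeq bI$, so we may take $R=1+\|\mathbf Y\|/\sqrt b$.

For one case, use the subscripts $\mathrm o$ and $\mathrm m$ for the observed and missing coordinates. Put $v=1+\|\theta_{\mathrm m}\|^2$ and $e=Y-\langle\theta_{\mathrm o},X_{\mathrm o}\rangle$. The conditional mean of $X$ is $X_{\mathrm o}+e\theta_{\mathrm m}/v$, and its conditional covariance is at most $I$. The log-likelihood is $-\frac12\log v-e^2/(2v)$, up to a term free of $\theta$.

On $B_{3R}$, both $\|\Sigma\|$ and $\|\nabla^2L_n\|$ are therefore at most $C(1+\|\mathbf Z\|)^2R^2$. So (A1) holds with $\Lambda=C(1+\|\mathbf Z\|)^4(1+1/b)$.

Let $I_2$ index $p+1$ further complete cases. Their responses enter $n\nabla L_n(\theta)$ only through the additive term $\sum_{I_2}Y_kX_k$. Under $\widetilde\Pr$, given everything else, this vector has density at most $C\det(\sum_{I_2}X_kX_k^\top)^{-1/2}$. The determinant is a multiple of a product of independent $\chi^2_2,\dots,\chi^2_{p+1}$ variables. The density bound thus has a finite mean, and it is independent of $b$. Now apply (A.1) and (A.2). ∎

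## B Proofs for Bounded Data

### B.1 Preliminaries

We use three known facts.

**(F1)** Call a set or map *definable* if it is described by polynomials, analytic functions restricted to compact boxes, inequalities and quantifiers. A definable map is $C^1$ on an open subset of its domain of full measure. The members of a definable family have a bounded number of isolated points [8]. If the description uses a bounded number of variables and polynomials, of degree at most $m\ge2$, and no other functions, this bound is $m^{O(1)}$ [3].

**(F2)** A semialgebraic set of positive codimension and bounded complexity lies in an algebraic hypersurface of bounded degree. Its $\rho$-neighborhood therefore meets a fixed ball in volume at most $C\min(1,\rho)$ [19].

**(F3)** The Kergin interpolant of a smooth vector field $G$ on $\mathbb R^d$ at $\mu_1,\dots,\mu_K$ is the polynomial field
$$x\mapsto\sum_{j=1}^{K}\int D^{j-1}G\Big(\sum_{i\le j}t_i\mu_i\Big)[x-\mu_1,\dots,x-\mu_{j-1}]\,dt_2\cdots dt_j,$$
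where the $j$th integral is over $t_i\ge0$ with $\sum_{i\le j}t_i=1$. It agrees with $G$ at each $\mu_j$ and reproduces polynomial fields of degree at most $K-1$ [11, 15]. It is a gradient whenever $G$ is [10, Lemma 2.5].

Let $w:\mathbb R^d\times\mathbb R^p\to\mathbb R^q$ be analytic, and let $\Omega\subset\mathbb R^p$ be compact. Call $w$ *nondegenerate* if, for each $\theta\in\Omega$, no nontrivial linear combination of the components of $w(\cdot,\theta)$ is constant. For a list $\mathbf y$ of points, let $\Psi(\mathbf y,\theta)$ be the largest absolute $q\times q$ minor of the matrix $[\partial_yw(y_1,\theta),\partial_yw(y_2,\theta),\dots]$.

**Lemma B.1.** *If $w$ is nondegenerate, there is $n_1$ such that $\{\mathbf y\in B_{R_0}^{n_1}:\min_{\theta\in\Omega}\Psi(\mathbf y,\theta)\le\kappa\}$ has volume at most $C\kappa^2$ for all $\kappa>0$.*

*Proof.* For each $\theta$, the columns of $\partial_yw(y,\theta)$ span $\mathbb R^q$ as $y$ varies. For lists of length $q$, the sum of the squared minors is thus a nonzero analytic function of $\mathbf y$. At each point of $B_{R_0}^q\times\Omega$, one of its directional derivatives in $\mathbf y$, of some order $m\ge0$, is nonzero.

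If $|F^{(m)}|\ge c$ on an interval and $m\ge1$, then $\{|F|\le x\}$ has length at most $Cx^{1/m}$. By compactness, there is therefore $a>0$ such that $\operatorname{vol}\{\Psi(\cdot,\theta)\le\kappa\}\le C\kappa^a$ uniformly in $\theta$.

Now use $b$ disjoint lists and a $\kappa$-net of $\Omega$. Since $\Psi$ is Lipschitz in $\theta$, the volume in the lemma is at most $C\kappa^{ab-p}$ for $n_1=bq$ and $\kappa\le1$. Take $b$ large. ∎

Put $n_0=n_1+q$, and let $\Psi(\theta)$ refer to the first $n_0$ observations. Each minor corresponds to a list $z$ of $q$ scalar data coordinates. Write $\Psi_z(\theta)$ for its absolute value.

Among the first $n_0$ observations, choose $n_1$ that have no coordinate in $z$. Let $\mathcal E_{z,\kappa}$ be the event that $\min_\theta\Psi\le2\kappa$ for this sublist. If $\kappa\le\Psi(\theta)\le2\kappa$, then there is a $z$ for which $\Psi_z(\theta)\ge\kappa$ and $\mathcal E_{z,\kappa}$ occurs. This event does not depend on the values of $z$. So, for any function $G\ge0$ of the sample,
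$$\mathbb E[G;\mathcal E_{z,\kappa}]\le C\kappa^2\sup\int G\,dz,\tag{B.1}$$
where the supremum is over all the other data coordinates.

### B.2 Proof of Corollary 4.4

Take $w=\nabla_\theta\log p_\theta(y)$ and $\Omega=B_{2R}$. The condition on the Fisher information makes $w$ nondegenerate. Fix $\theta\in\Omega$, and let $G$ be the indicator of $\{\|\nabla L_n(\theta)\|\le s,\ \Psi_z(\theta)\ge\kappa\}$.

The area formula and (F1), applied to $z\mapsto\sum_{k\le n_0}w(y_k,\theta)$, give $\int G\,dz\le C(ns)^p/\kappa$. Since $\Psi(\theta)$ is bounded and almost surely positive, summing (B.1) over $z$ and dyadic $\kappa$ gives $\Pr\{\|\nabla L_n(\theta)\|\le s\}\le C(ns)^p$. The proof of Theorem 3.1(a) uses only $\theta\in B_{2R}$, so it applies with $\alpha=Cn^p$. ∎

### B.3 A Volume Bound for Approximate Zeros

Identify $\mathbb R^q$, where $q=\binom{K+d}d-1$, with the space of gradients of polynomials of degree at most $K$ on $\mathbb R^d$. Write $P_w$ for the field corresponding to $w$. Let $\Omega=B_{R_0}^K$ and $0<\gamma\le\frac12$.

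**Lemma B.2.** *Let $U\subseteq\mathbb R^{q+1}$ be open. Let $(w,\mu):U\to\mathbb R^q\times\Omega$ be $C^1$, with $\|w\|\le C$ and $\|P_w(\mu_j)\|\le C\gamma$ for all $j$. Suppose that its composition with any linear map into $\mathbb R^{q+1}$ takes each value at most $N_0$ times with nonzero Jacobian. Then every wedge product $\Phi$ of $q+1$ differentials of coordinates of $(w,\mu)$ satisfies*
$$\int_U|\Phi|\le CN_0\,\gamma\log^{K-1}(1/\gamma).$$

*Proof.* The form $\Phi$ contains $\nu\ge1$ coordinates of the means. Say that they belong to $\mu_1,\dots,\mu_m$. Let $w'$ denote its other $q+1-\nu$ coordinates. Put
$$\Pi_j=\prod_{i\le m,\,i\ne j}\|\mu_i-\mu_j\|\qquad(j\le m).$$

*Step 1: a slice bound.* Let $s$ consist of $\nu$ linearly independent linear functions of $(\mu_1,\dots,\mu_m)$. We claim that, for every $s_0$ and $\Pi>0$,
$$\operatorname{vol}\,w'\big(\{s=s_0,\ \min\nolimits_j\Pi_j\ge\Pi\}\big)\le C\min(1,\gamma/\Pi).\tag{B.2}$$

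Choose an orthonormal basis $u_1,\dots,u_d$ with $|\langle u_a,\mu_i-\mu_j\rangle|\ge c\|\mu_i-\mu_j\|$ for all $a,i,j$. A random basis works with positive probability if $c=c(K,d)$ is small. Fields of the form $\sum_aF_a(\langle u_a,x\rangle)u_a$ are gradients. By Lagrange interpolation in each $F_a$, such a field of degree at most $m-1$ can take any prescribed values at distinct points $\mu_1,\dots,\mu_m$. Its coefficients are at most $C/\min_j\Pi_j$ times the largest prescribed value.

Subtract from $P_w$ the field with the values $P_w(\mu_j)$. This puts $w$ within $C\gamma/\Pi$ of the set
$$\mathcal W=\{\tilde w:\ P_{\tilde w}\text{ vanishes at some distinct }\mu_1,\dots,\mu_m\text{ with }s=s_0\}.$$
This set is semialgebraic of bounded complexity. Evaluation at distinct points is onto $\mathbb R^{md}$, so
$$\dim\mathcal W\le(md-\nu)+(q-md)=q-\nu .$$
Its projection to the $w'$ coordinates thus has positive codimension, and (F2) gives (B.2).

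*Step 2: induction on $m$.* Split $U$ according to the index $j$ that minimizes $\Pi_j$. On the piece belonging to $j$, substitute $\mu_i=\mu_j+\xi_i$ for $i\ne j$, and expand $\Phi$.

A term that contains no coordinate of some $\xi_i$ is a linear combination of coordinate forms involving at most $m-1$ means. The induction hypothesis bounds its integral. There are no such terms when $m=1$.

Every other nonzero term is $\pm\,dw'\wedge ds$, where $s$ is a list of distinct coordinates of $(\mu_j,(\xi_i)_{i\ne j})$. This list contains at least one coordinate $s_i$ of each $\xi_i$. On the piece considered,
$$\min_i\Pi_i=\Pi_j\ge\prod_{i\ne j}|s_i|.$$
By the area formula and (B.2), the integral of the term is at most
$$CN_0\int_{\|s\|\le C}\min\Big(1,\frac\gamma{\prod_{i\ne j}|s_i|}\Big)ds\le CN_0\,\gamma\log^{m-1}(1/\gamma).\qquad∎$$

### B.4 Proof of Theorem 4.1

Each updated mean is a weighted average of the data, so $\Theta^t\in\Omega$ for $t\ge1$. The posterior weights are bounded below on bounded sets. Hence (A1) holds with constants that do not depend on $n$.

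**Part (a).** *Step 1: near-critical values.* Let $V(\gamma)$ be the Lebesgue measure of
$$\{L_n(\mu):\mu\in\Omega,\ \|\nabla L_n(\mu)\|\le\gamma\}.$$
Suppose that $t\ge1$ and $s<\|\Delta^t\|\le2s$. By (3.1), $\|\nabla L_n\|\le4\Lambda s$ on the segment $[\Theta^t,\Theta^{t+1}]$. On this segment $L_n$ takes every value between $L_n(\Theta^t)$ and $L_n(\Theta^{t+1})$. These intervals of values have disjoint interiors and length at least $s^2/(2\Lambda^3)$. The number of such steps is therefore at most $Cs^{-2}V(4\Lambda s)$, for every initial point.

There are $O(\ell)$ dyadic scales $s\ge\varepsilon$, and $V$ is bounded. It suffices to prove
$$\mathbb EV(\gamma)\le C_n\gamma^2\log^{K-1}(1/\gamma)\qquad(\gamma\le\tfrac12).\tag{B.3}$$

*Step 2: interpolation.* Let $w(y,\mu)\in\mathbb R^q$ be the Kergin interpolant, at $\mu_1,\dots,\mu_K$, of the field $x\mapsto\nabla_x\phi(y-x)/p_\mu(y)$. By (F3), $w$ is analytic, including where means coincide. With $\bar w=\frac1n\sum_kw(Y_k,\mu)$, we have
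$$\nabla_{\mu_j}L_n(\mu)=\pi_jP_{\bar w}(\mu_j).\tag{B.4}$$

The function $w$ is nondegenerate. To see this, suppose $\langle e,w(y,\mu)\rangle=c_0$ for all $y$. Multiply by $F(y)p_\mu(y)$, where $F$ is a polynomial of degree at most $K$, and integrate. By (F3),
$$\langle e,\nabla(F*\phi)\rangle=c_0\int Fp_\mu .$$
Taking $F=1$ gives $c_0=0$. The map $F\mapsto F*\phi$ is a bijection on these polynomials, so $e=0$.

Define $V_{z,\kappa}$ like $V(\gamma)$, with the extra constraint $\Psi_z(\mu)\ge\kappa$. Then
$$V(\gamma)\le C\,1\{\min\nolimits_\mu\Psi(\mu)\le\gamma\}+\sum_z\sum_{\kappa}1_{\mathcal E_{z,\kappa}}V_{z,\kappa},\tag{B.5}$$
where $\kappa$ runs over $\gamma,2\gamma,4\gamma,\dots$ up to a constant. The first term has mean at most $C\gamma^2$, by Lemma B.1.

*Step 3: a change of variables.* Fix all data coordinates other than $z$. The integral $\int V_{z,\kappa}\,dz$ is the volume of
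$$E=\{(z,v):\ \exists\mu\in\Omega\text{ with }L_n(\mu)=v,\ \|\nabla L_n(\mu)\|\le\gamma,\ \Psi_z(\mu)\ge\kappa\}\subset\mathbb R^{q+1}.$$
Let $\mu(z,v)$ be the lexicographically smallest such $\mu$, and let $w(z,v)$ be the corresponding value of $\bar w$. These maps form a definable family, with $\gamma$, $\kappa$ and the other data as parameters. By (F1), they are $C^1$ on an open set $U\subseteq E$ of full measure. By (F1) and (B.4), Lemma B.2 applies with a uniform $N_0=N_0(n)$.

Differentiate the identities $w=\bar w(z,\mu)$ and $v=L_n(\mu;z)$ on $U$. This gives
$$\det(\partial_z\bar w)\;dz_1\wedge\dots\wedge dz_q\wedge dv=\bigwedge_{a=1}^q\big(dw_a-\partial_\mu\bar w_a\,d\mu\big)\wedge\langle\nabla L_n,d\mu\rangle.\tag{B.6}$$
Here $|\det\partial_z\bar w|\ge\kappa n^{-q}$, $\|\partial_\mu\bar w\|\le C$ and $\|\nabla L_n\|\le\gamma$. Expand the right side and apply Lemma B.2 to each term. We obtain
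$$\int V_{z,\kappa}\,dz\le Cn^qN_0\,\kappa^{-1}\gamma^2\log^{K-1}(1/\gamma).$$
Insert this into (B.5) and use (B.1). The sum of $\kappa^2\kappa^{-1}$ over the dyadic values is bounded. This proves (B.3), and with it part (a).

**Part (b).** The argument depends on $n$ only through $n^qN_0$. For each $\gamma$, replace $\log p_\mu(y)$ and $w(y,\mu)$ by polynomials of degree $O(\log(1/\gamma))$ that are within $c\gamma^2$ of them in $C^1(B_{R_0}\times\Omega)$. Truncated Chebyshev series achieve this, because both functions are analytic.

Keep the original EM sequence, and run Steps 1–3 with these polynomials. If $c$ is small, the intervals in Step 1 lose at most half their length. The gradient bound becomes $2\gamma$, and (B.4) acquires an error $O(\gamma^2)$. The minors change by $O(\gamma^2)$, so (B.1) remains valid for $\kappa\ge\gamma$. These changes affect only the constants.

In Step 3, the fixed data now enter only as coefficients of polynomials in a bounded number of variables. By (F1), we may take $N_0\le C\log^C(1/\gamma)$, independently of $n$. Part (b) follows.

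**Part (c).** Here $\bar w$ is symmetric in $\mu_1,\dots,\mu_K$. Consider a term of (B.6) that takes $d\mu_j$ from the last factor and $d\mu_i$, $i\in I$, from the others, where $j\notin I$. Its coefficient is $\partial_{\mu_j}L_n$ times a minor of $(\partial_{\mu_i}\bar w)_{i\in I}$. This minor is analytic and antisymmetric in $(\mu_i)_{i\in I}$. It is therefore at most $C\mathcal V$ in absolute value, where $\mathcal V=\prod_{i<i'\in I}|\mu_i-\mu_{i'}|$.

Form the products $\Pi_i$ over the index set $I\cup\{j\}$. If $I$ is nonempty, then
$$\frac{\mathcal V}{\Pi_i}\le\frac C{\min_{i'\in I}|\mu_{i'}-\mu_j|}\qquad\text{for all }i\in I\cup\{j\}.$$
For $i\in I$, this follows by cancelling common factors. For $i=j$, let $i_0\in I$ index the mean nearest to $\mu_j$, and use $|\mu_{i'}-\mu_{i_0}|\le2|\mu_{i'}-\mu_j|$.

Apply the area formula and (B.2), with $s=(\mu_i)_{i\in I\cup\{j\}}$. The integral of the term is at most
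$$CN_0\,\gamma\int\mathcal V\min\big(1,\gamma/\min\nolimits_i\Pi_i\big)\,ds\le CN_0\,\gamma^2\log(1/\gamma).$$
The same bound is immediate when $I$ is empty. So (B.3) holds with a single logarithm, which gives (c).

**Part (d).** Let $\bar Y$ and $\widehat S$ be the sample mean and covariance. The point $\bar\mu=(\bar Y,\dots,\bar Y)$ is fixed. The Jacobian $J_0$ there maps $(x_j)_j$ to $(\widehat S(x_j-\sum_i\pi_ix_i))_j$. It is self-adjoint for the norm $(\sum\pi_j\|x_j\|^2)^{1/2}$, which we use below. Its eigenvalues are zero and those of $\widehat S$.

Some sample in the interior of $B_2^n$ has covariance eigenvalues $1,0,\dots,0$. Near this sample, $x=1-\lambda_{\max}(\widehat S)$ is smooth with nonzero gradient, and the other eigenvalues are at most $\frac12$. Restricted to this neighborhood, the law of $x$ has a density that is bounded below near zero.

For small $x>0$, the Jacobian is within $x/10$ of $J_0$ on the ball of radius $cx$ about $\bar\mu$. This ball is therefore invariant. Start on its boundary, in the direction of a top eigenvector. The top-eigenspace component of $\Delta^0$ has length at least $0.9cx^2$, and the rest has length at most $0.1cx^2$.

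By induction, the top component of $\Delta^t$ stays dominant, and each step multiplies its length by at least $1-2x$. Hence
$$\overline T_\varepsilon\ge c'x^{-1}\log(c'x^2/\varepsilon).$$
Integrating over $\varepsilon^{1/4}\le x\le x_0$, for a small constant $x_0$, gives (d). ∎
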